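# The Value of Feedback in Allocating Campaign Resources Over Time and Degree Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information campaigns are usually planned as fixed schedules, although a campaigner who watches the epidemic could redirect effort as it unfolds. We bound what such feedback is worth when the message spreads as a Markov Susceptible-Infected (SI) or Susceptible-Infected-Susceptible (SIS) epidemic, aided by direct recruitment at a convex cost.

On every known finite network, static or with prescribed time-varying links, feedback multiplies the optimal expected reach under a fixed budget by at most $1+\kappa$. It multiplies the optimal net reward (reach minus cost) by at most $1/(1-\kappa)$. The number $\kappa\le1$ depends only on the shape of the costs. For quadratic costs the two factors are $5/4$ and $4/3$.

For every strictly convex cost shape, both factors are best possible over SI epidemics on time-varying networks. For quadratic costs on static SI networks they are within 4% of best possible. For quadratic costs we also give a sampling algorithm that meets the guarantees up to any additive error without enumerating network states.

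Finally, we consider large configuration model networks with a fixed, bounded degree distribution and minimum degree at least 2. There the same factors hold asymptotically for SI schedules that use only degrees, against any campaigner who observes the epidemic but not the unused links.

## I. Introduction

A campaigner who wants a message to reach many people by a deadline must decide whom to approach and when. Kandhway and Kuri [1] posed this as an optimal control problem. The message spreads as an SI epidemic, nodes are recruited at controlled rates, and the cost of recruitment is convex in the rate. They maximize either reach minus cost or reach under a fixed budget. Their solution, computed from a mean field model, is a *schedule*: one function of time for each degree class, fixed before the campaign starts.

The actual epidemic is random, and a schedule cannot respond to it. A campaigner with feedback can skip people who are already informed, leave a community where the message has caught on, and repair a chain of transmission that has stalled. As noted in [1], observing the state can be costly, and optimizing with the exact state takes effort exponential in the network size. The case for schedules therefore rests on how much they lose against the best state-dependent strategy.

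We show that the loss is bounded in terms of the cost function alone. With the quadratic costs used in [1], a schedule on any known network can secure 80% of the reach, or 75% of the net reward, of a campaigner who sees every contact as it happens.

### A. Related Work and Our Contribution

Banerjee et al. [2] showed that uniform state-oblivious recruitment minimizes the spreading time, up to logarithmic factors, on rings, grids and random geometric graphs. The authors of [1] point out that this involves no cost criterion and may not extend to social networks. Fibich and Golan [3] characterize optimal schedules for the stochastic Bass model on $N$ nodes by $2^N-1$ boundary value problems. They also formulate the closed-loop problem.

In the independent cascade model, the gain from choosing seeds adaptively is called the adaptivity gap. With myopic feedback it lies between $e/(e-1)$ and $2e/(e-1)$ [4], [5]. With full feedback, de Azevedo and Hennebelle [6] prove an upper bound $O(\log N/\log\log N)$ and a lower bound of about $2.618$. Tong et al. [7] study a version with a deadline, and the gap is 2 for monotone submodular probing of independent items [8]. Our setting has continuous rates, convex costs and memoryless contacts, and we make no claim about the independent cascade gaps.

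The **main contributions** are as follows.

1. Every feedback policy on a known network can be replaced by an explicit schedule that matches it up to a constant factor, at every node and every time (Theorem III.1). This gives the factors $1+\kappa$ and $1/(1-\kappa)$ (Theorem III.2).
2. For every strictly convex cost shape, these factors are exact over time-varying networks (Theorem III.3).
3. For quadratic costs, near-optimal schedules for the exact stochastic process can be found by sampling (Theorem IV.1).
4. On large configuration models with hidden links and bounded degrees of at least 2, one control per degree class achieves the same factors (Theorem V.1).

Several ideas are borrowed. We use the graphical construction of Harris [9]. Splitting a random quantity into a fixed level and an excess is familiar from prophet inequalities [10], and node-by-node comparison with independent sampling appears in [6]. Our extremal network is related to the directed line of [11]. The parameter $\kappa$ resembles the one governing the price of anarchy in routing [12]. The algorithm combines reverse sampling [13] with stochastic approximation [14]. Section V builds on the edge-based equations [15] and the pairing construction of [16].

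## II. System Model and Problem Formulation

### A. Uncontrolled Epidemic on a Network

Let $V$ be a set of $N$ nodes, and let $I_t\subseteq V$ be the informed set at time $t\in[0,T]$. The seed set $I_0$ has an arbitrary distribution. The epidemic is driven by independent Poisson processes of two kinds.

- *Arrows* from $v$ to $w$ occur at rate $\beta_{vw}(t)$. An arrow informs $w$ if $v$ is informed.
- *Marks* at $v$ occur at rate $\delta_v(t)$. A mark makes $v$ susceptible.

All rates are deterministic, bounded and measurable. The case $\delta\equiv0$ is the SI epidemic, and the general case is SIS.

### B. Controlled Epidemic on a Network

Each node has a bounded measurable effectiveness $\gamma_v(t)\ge0$ and a further independent Poisson process $\Pi_v$, of unit intensity on $[0,T]\times(0,\infty)$. Under a control $u_v(t)$, node $v$ is *recruited*, and becomes informed, at each point $(t,z)\in\Pi_v$ with $z\le\gamma_v(t)u_v(t)$. Recruitment thus occurs at rate $\gamma_vu_v$.

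By *static SI* we mean the case underlying [1]: $\delta\equiv0$, a common $\gamma(t)$, and a common $\beta(t)$ on the edges of a fixed graph.

We call the arrows, marks and processes $\Pi_v$ the *noise*. Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions. Assume that $I_0$ and the noise up to time $t$ are $\mathcal F_t$-measurable, and that the noise after $t$ is independent of $\mathcal F_t$.

**Assumption 1.** Each cost $g_v:[0,\infty)\to[0,\infty)$ is convex, with $g_v(0)=0$ and $g_v(u)>0$ for $u>0$.

Each $g_v$ is then an increasing bijection, and $g_v(u)/u$ is non-decreasing.

**Definition 1.** A *policy* is a non-negative predictable process $u=(u_v)_{v\in V}$ whose cost
$$C(u)=\mathbb E\sum_v\int_0^Tg_v(u_v(t))\,dt$$
is finite. A *schedule* is a deterministic policy. The *reach* is $F(u)=\mathbb E|I_T|/N$, and the *net reward* is $J(u)=F(u)-C(u)$.

A policy may randomize and may use the entire past. The two problems of [1] have the feedback values
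$$J^{\rm fb}=\sup_uJ(u),\qquad F^{\rm fb}(B)=\sup\{F(u):C(u)\le B\}.$$
The open-loop values $J^{\rm ol}$ and $F^{\rm ol}(B)$ are the same suprema over schedules. Feedback policies need meet the budget only in expectation, so our upper bounds also cover hard budgets.

**Definition 2.** For a cost $g$, let
$$\kappa(g)=\sup_{0<a<u}\Big(\frac ua-1\Big)\frac{g(a)}{g(u)}\in(0,1].\tag{1}$$
For a network, let $\kappa=\max_v\kappa(g_v)$.

Scaling $g$ does not change $\kappa(g)$. Linear costs have $\kappa=1$. For $g(u)=cu^p$ with $p>1$, we have $\kappa=(p-1)^{p-1}/p^p$, which is $1/4$ for quadratic costs.

Fix a target node $w$. Let $R_t$ be the set of nodes $v$ such that, if only $v$ were informed at time $t$ and nobody were recruited afterwards, $w$ would be informed at time $T$. This set depends only on the arrows and marks in $(t,T]$. Call a point $(t,z)\in\Pi_v$ *effective* if $v\in R_t$.

**Lemma II.1.** Under any policy, $w\in I_T$ if and only if $I_0\cap R_0\neq\emptyset$ or some recruitment is effective. Under a schedule $a$,
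$$\mathbb P(w\in I_T)=1-\mathbb E\Big[Z\exp\Big(-\sum_v\int_0^T\gamma_va_v\mathbf 1\{v\in R_t\}\,dt\Big)\Big],\tag{2}$$
where $Z=\mathbf 1\{I_0\cap R_0=\emptyset\}$. In particular, $F$ is concave on schedules.

*Proof.* Almost surely, no two of the finitely many arrows, marks and recruitments are simultaneous. Each arrow and each mark transforms the informed set by a map that preserves unions. Hence $I_T$ is the union of the sets descending from the individual seeds and recruitments, which gives the first claim. Under a schedule, given $I_0$ and the arrows and marks, the number of effective recruitments is Poisson, with the sum in (2) as its mean. ∎

## III. Analysis of the Value of Feedback

### A. Replacing a Policy by a Schedule

**Theorem III.1.** Let Assumption 1 hold, let $u$ be a policy, and let $b>0$. Define a schedule $a$, for almost every $t$, by
$$g_v(a_v(t))=b\,\mathbb E\,g_v(u_v(t)).\tag{3}$$
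Then $C(a)=bC(u)$, and for every node $w$ and time $t$,
$$\mathbb P^u(w\in I_t)\le\Big(1+\frac\kappa b\Big)\mathbb P^a(w\in I_t).\tag{4}$$

*Proof.* In Appendix A.

The proof sorts the outcomes of the schedule by its *last* effective recruitment. Whether a recruitment is the last effective one depends only on the future, while the policy's action depends only on the past. This independence removes the network from the estimate.

### B. Fixed Budget and Net Reward

**Theorem III.2.** Under Assumption 1, for all $B\ge0$ and $b>0$,
$$F^{\rm fb}(B)\le\Big(1+\frac\kappa b\Big)F^{\rm ol}(bB),\qquad(1-\kappa)J^{\rm fb}\le J^{\rm ol}.$$
In particular, for quadratic costs,
$$F^{\rm fb}(B)\le\tfrac54F^{\rm ol}(B),\qquad J^{\rm fb}\le\tfrac43J^{\rm ol}.$$

*Proof.* Averaging (4) over $w$ gives the first bound. The second is trivial if $\kappa=1$, because $J^{\rm ol}\ge0$. Otherwise take $b=1-\kappa$. Then $F(a)\ge(1-\kappa)F(u)$ and $C(a)=(1-\kappa)C(u)$, so $J(a)\ge(1-\kappa)J(u)$. ∎

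**Remark.** The policy and the schedule use the same seeds, so both bounds persist when seeds and controls are optimized jointly, as in [1]. Since (4) holds for each node and time, they also cover non-negatively weighted and time-integrated rewards.

### C. Tightness

**Theorem III.3.** Let $g$ satisfy Assumption 1. Take suprema over all budgets and all SI epidemics with link-specific rates $\beta_{vw}(t)$, node-specific $\gamma_v(t)$, and costs that are positive multiples of $g$.

(i) For every $b\ge1$, $\ \sup F^{\rm fb}(B)/F^{\rm ol}(bB)=1+\kappa(g)/b$.

(ii) If $g$ is strictly convex, $\sup J^{\rm fb}/J^{\rm ol}=1/(1-\kappa(g))$, read as $\infty$ if $\kappa(g)=1$.

(iii) For $g(u)=u^p$, the same statements hold over SIS epidemics on a single node with time-varying $\delta$ and $\gamma$.

(iv) Over static SI epidemics with quadratic costs, $\sup F^{\rm fb}(B)/F^{\rm ol}(B)$ lies in $[1.207,\,5/4]$, and $\sup J^{\rm fb}/J^{\rm ol}$ lies in $[1.286,\,4/3]$.

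*Proof.* In Appendix B.

**Remark.** We do not determine the exact constants in (iv). The lower bounds there come from one isolated node. So, for quadratic costs, no network raises the worst-case ratios by more than 4% above those of a population without links.

## IV. Numerical Solution for Quadratic Costs

Let $g_v(u)=c_vu^2$. Equip schedules with the inner product $\langle a,a'\rangle=\sum_vc_v\int_0^Ta_va'_v\,dt$, so that $C(a)=\|a\|^2$. Put $\Gamma^2=\sum_vc_v^{-1}\int_0^T\gamma_v^2\,dt$, and assume $\Gamma>0$.

Set $(\mu,\rho)=(0,\sqrt B)$ for the budget problem with $B>0$, and $(\mu,\rho)=(1,1)$ for the net reward problem. Let $G=\Gamma+2\mu$.

**Algorithm 1** (input: a number of iterations $n$).

1. Set $a^1=0$ and $\eta=\rho/(G\sqrt n)$.
2. For $i=1,\dots,n$:
   - Draw a uniform target $w$, a seed set and the sets $(R_t)$. Compute $Z$ and $h_v(t)=\gamma_v(t)\mathbf 1\{v\in R_t\}/c_v$.
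   - Set $a^{i+1}=(1-2\mu\eta)a^i+\eta Ze^{-\langle h,a^i\rangle}h$. If its norm exceeds $\rho$, rescale it to norm $\rho$.
3. Return $\bar a=(a^1+\dots+a^n)/n$.

**Theorem IV.1.** For quadratic costs, the output for the budget problem satisfies $C(\bar a)\le B$ and
$$\mathbb EF(\bar a)\ge F^{\rm ol}(B)-\frac{\rho G}{\sqrt n}\ge\frac45F^{\rm fb}(B)-\frac{\rho G}{\sqrt n}.$$
For the net reward problem, $\mathbb EJ(\bar a)\ge J^{\rm ol}-G/\sqrt n\ge\frac34J^{\rm fb}-G/\sqrt n$.

*Proof.* In Appendix C.

**Remark.** The sets $R_t$ are generated by reading the arrows and marks backwards from $R_T=\{w\}$. Each iterate is a linear combination of the sampled functions $h$, so the algorithm needs $n$ simulations and $O(n^2)$ inner products. For the costs $c_v=c/N$ used in [1], with $c$, $B$, $T$ and $\gamma$ fixed, $n=O(N^2/\varepsilon^2)$ gives additive error $\varepsilon$.

## V. Allocation Over Degree Classes

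The schedule (3) may treat every node differently, and it presupposes a known network. We now turn to the setting of [1], where only degrees are known. Theorem III.1 does not apply directly, because the past now carries information about the hidden links, and hence about the future.

Fix a finite set $\mathbb K$ of integers $k\ge2$ and a degree distribution $p_k>0$ on it. Put $\bar k=\sum_kkp_k$ and $r_k=kp_k/\bar k$. There are $N_k=Np_k$ nodes of degree $k$, and their half edges are matched uniformly at random. We consider those $N$ for which this is possible.

Each edge carries an SI epidemic at rate $\beta(t)$, and the effectiveness is $\gamma(t)$. A node of degree $k$ has cost $g_k/N$, where $g_k$ satisfies Assumption 1. The seed set is fixed before the matching and contains a fraction $i_{0k}$ of class $k$.

As in [16], the matching can be revealed while the epidemic runs. Each unpaired half edge of an informed node rings at rate $\beta(t)$. It is then paired with a uniformly chosen other unpaired half edge, whose owner becomes informed.

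An *observing policy* is predictable with respect to this process, the processes $\Pi_v$, and independent randomization. It sees the degrees, the state of every node and all edges used so far. A *degree-based schedule* applies one deterministic rate $a_k(t)$ to all of class $k$. Its cost is $\sum_kp_k\int_0^Tg_k(a_k)\,dt$. In this section, reach and cost are also averaged over the matching.

For non-negative integrable functions $u=(u_k)$, consider
$$\dot\xi=-2\beta\Big(\xi-\sum_kr_ks_k\Big),\qquad s_k(t)=(1-i_{0k})\,e^{-\int_0^t\gamma u_k}\,\xi(t)^{k/2},\qquad\xi(0)=1.\tag{5}$$
Define $F_\infty(u)=1-\sum_kp_ks_k(T)$. These are the edge-based equations [15] with recruitment added, and $\xi$ represents the fraction of unpaired half edges. They imply
$$\dot s_k=-\Big[\gamma u_k+\beta k\Big(1-\frac{\sum_lr_ls_l}{\xi}\Big)\Big]s_k.\tag{6}$$
Putting $\xi=1$ in (6) gives the state equation of [1], with $r_l$ in place of the excess degree distribution.

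**Theorem V.1.** In this setting, fix $b>0$. There is a constant $c$, independent of $N$, the seeds and the controls, such that:

(i) Every degree-based schedule $a$ satisfies $|F(a)-F_\infty(a)|\le cN^{-1/2}$.

(ii) For every observing policy $u$, there is a degree-based schedule $a$ with $C(a)\le bC(u)$ and
$$F(u)\le\Big(1+\frac\kappa b\Big)F_\infty(a)+cN^{-1/4}.$$

*Proof.* In Appendix D.

**Remark.** Take $b=1$, or $b=1-\kappa$ when $\kappa<1$. Optimizing the deterministic system (5) then yields a degree-based schedule with at least $1/(1+\kappa)$ of the reach, or $1-\kappa$ of the net reward, of the best observing policy, up to $O(N^{-1/4})$. The degrees need not be large.

## VI. Conclusion

For Markov SI and SIS campaigns on known networks, the worst-case value of feedback is governed by the shape of the recruitment cost. With quadratic costs, monitoring the epidemic adds at most one quarter to the optimal reach and one third to the optimal net reward. On large configuration models with hidden links and bounded degrees of at least 2, allocation over time and degree classes already secures these guarantees for SI campaigns. The exact constants for static SI networks remain open, as does the extension of Theorem V.1 to nodes of degree one.

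# Supplementary Material

## Appendix A. Proof of Theorem III.1: Replacing a Policy by a Schedule

Since $C(u)<\infty$, the right side of (3) is finite for almost every $t$. Set $a_v(t)=0$ elsewhere. Then $C(a)=bC(u)$. The schedule does not depend on the deadline, so it suffices to prove (4) at $t=T$.

*Step 1: the excess rate is small.* Suppose $a_v(t)>0$. By (1),
$$(u_v(t)-a_v(t))^+\le\kappa\,a_v(t)\,\frac{g_v(u_v(t))}{g_v(a_v(t))}.$$
Taking expectations and using (3) gives
$$\mathbb E(u_v(t)-a_v(t))^+\le\frac\kappa b\,a_v(t).\tag{7}$$
If (3) holds with $a_v(t)=0$, then $u_v(t)=0$ almost surely. So (7) holds for almost every $t$.

*Step 2: separating past and future.* Run $u$ and $a$ with the same seeds and noise. Call a point $(t,z)\in\Pi_v$ *scheduled* if $z\le\gamma_va_v(t)$, and *extra* if $\gamma_va_v(t)<z\le\gamma_vu_v(t)$. Both kinds are finite in expected number, because $g_v(x)\ge g_v(1)x$ for $x\ge1$. Define
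$$E_v(t)=\{v\in R_t,\text{ and no node has an effective scheduled point in }(t,T]\},$$
and let $D_v(t)=\mathbb P(E_v(t))$. Since $a$ is deterministic, $E_v(t)$ depends only on the noise after $t$.

The successive times $\tau_i$ of extra points at $v$ are stopping times. By the strong Markov property of the Poisson noise, $\mathbb P(E_v(\tau_i)\mid\mathcal F_{\tau_i})=D_v(\tau_i)$ on $\{\tau_i\le T\}$. Extra points at $v$ have predictable intensity $\gamma_v(u_v-a_v)^+$.

Let $Y_{\rm ex}$ count the extra points, over all nodes $v$ and times $t$, at which $E_v(t)$ occurs. Define $Y_{\rm sc}$ likewise for scheduled points, to which the same reasoning applies. The compensation formula gives
$$\mathbb EY_{\rm ex}=\sum_v\int_0^T\gamma_v\,\mathbb E(u_v-a_v)^+\,D_v\,dt,\qquad\mathbb EY_{\rm sc}=\sum_v\int_0^T\gamma_va_vD_v\,dt.$$
By (7), $\mathbb EY_{\rm ex}\le(\kappa/b)\,\mathbb EY_{\rm sc}$.

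*Step 3: counting.* A point counted by $Y_{\rm sc}$ is the last effective scheduled point. There is at most one such point, and if it exists then the schedule informs $w$. Hence $\mathbb EY_{\rm sc}\le\mathbb P^a(w\in I_T)$.

Now suppose that $w$ is informed at $T$ under $u$ but not under $a$. By Lemma II.1, $I_0\cap R_0=\emptyset$, no scheduled point is effective, and some recruitment made by $u$ is effective. That recruitment is an extra point at which $E_v(t)$ occurs, so $Y_{\rm ex}\ge1$. Therefore
$$\mathbb P^u(w\in I_T)\le\mathbb P^a(w\in I_T)+\mathbb EY_{\rm ex}\le\Big(1+\frac\kappa b\Big)\mathbb P^a(w\in I_T).\qquad∎$$

## Appendix B. Proof of Theorem III.3: Tightness

All upper bounds follow from Theorem III.2. For the lower bounds, fix rates $0<a_0<u_0$ and a number $y\in(0,1)$. Put
$$q=\frac{u_0}{a_0},\qquad\chi=(q-1)\frac{g(a_0)}{g(u_0)}<1,\qquad\alpha=\frac{1-y}{qy}.$$
The rates can be chosen so that $\chi$ is arbitrarily close to $\kappa(g)$.

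*The network.* Take a path $1,\dots,M$ and attach $Q$ leaves to node $M$. There are no seeds. Fix $\varepsilon\in(0,1)$ and divide time into $2M$ unit slots. All rates and effectiveness values are zero, with these exceptions:

- In slot $2j-1$, node $j$ has $\gamma_j=\varepsilon\alpha/a_0$.
- In slot $2j$, for $j<M$, the link between $j$ and $j+1$ has rate $\ln(1/\varepsilon)$. It carries an arrow from $j$ to $j+1$ with probability $1-\varepsilon$.
- In slot $2M$, the links to the leaves have rate $\ln Q$.

Under any policy, the reach differs from $\mathbb P(M\in I_T)$ by at most $(M+1)/Q$. We let $Q\to\infty$ first, and so may use this probability as the reach.

*All schedules.* Given a schedule $a$, let $x_j$ be the integral of $\gamma_ja_j$ over slot $2j-1$. Let $L$ be the least index such that every link between $L$ and $M$ carries a forward arrow. The reach is the concave function
$$\Phi(x)=\mathbb E\Big[1-\exp\Big(-\sum_{j\ge L}x_j\Big)\Big].$$

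The *reference schedule* applies rate $a_0$ to node $j$ in slot $2j-1$, so that $x_j=\varepsilon\alpha$. Let $f$ be its reach, and put $A=\varepsilon\alpha(M-L+1)$. The partial derivatives of $\Phi$ at this point are $d_j=\mathbb E[\mathbf 1\{L\le j\}e^{-A}]$. They satisfy
$$0<d_1\le\dots\le d_M,\qquad\varepsilon\alpha\sum_jd_j=\mathbb E[Ae^{-A}]\le f.$$

Let $g'$ denote the right derivative. Give the leaves cost $g$, and give node $j$ cost $c_jg$, where $c_j=\varepsilon\alpha d_j/(a_0g'(a_0))$. The reference schedule costs
$$B_0=g(a_0)\sum_jc_j\le\vartheta f,\qquad\vartheta=\frac{g(a_0)}{a_0g'(a_0)}\le1.$$
If $g$ is strictly convex, then $\vartheta<1$. By concavity of $\Phi$ and convexity of $g$, every schedule satisfies
$$\Phi(x)-f\le\sum_jd_j(x_j-\varepsilon\alpha)=\sum_jc_jg'(a_0)\int_{\text{slot }2j-1}(a_j-a_0)\,dt\le C(a)-B_0.$$
Hence $F^{\rm ol}(B_0)=f$ and $J^{\rm ol}=f-B_0$.

*A policy.* Apply rate $u_0$ to node $j$ throughout slot $2j-1$ if it is susceptible when that slot begins, and apply nothing otherwise. The probability $y_j$ of applying the control satisfies
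$$y_1=1,\qquad y_{j+1}=\varepsilon+(1-\varepsilon)e^{-\varepsilon q\alpha}y_j.$$
The reach $H$ and the cost $B$ of this policy are given by
$$H=1-y_Me^{-\varepsilon q\alpha},\qquad\frac B{B_0}=\frac{g(u_0)}{g(a_0)}\cdot\frac{\sum_jd_jy_j}{\sum_jd_j}.$$

The sequence $y_j$ converges to $\varepsilon/(1-(1-\varepsilon)e^{-\varepsilon q\alpha})$. Since the $d_j$ are non-decreasing, the first $j$ indices carry at most a fraction $j/M$ of the weight. The weighted mean of the $y_j$ therefore has the same limit as $M\to\infty$. As $\varepsilon\to0$, that limit tends to $1/(1+q\alpha)=y$.

The same recursion with $q=1$ gives $f\to\alpha/(1+\alpha)$. Thus, letting $M\to\infty$ and then $\varepsilon\to0$,
$$\frac Hf\to1+(q-1)y,\qquad\frac B{B_0}\to y\,\frac{g(u_0)}{g(a_0)}.\tag{8}$$

*(i)* Choose $y$ slightly below $g(a_0)/(b\,g(u_0))$, which is less than 1. Then eventually $bB\le B_0$, so $F^{\rm fb}(B)/F^{\rm ol}(bB)\ge H/f$. By (8), this can be made arbitrarily close to $1+\chi/b$.

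*(ii)* Choose $y=g(a_0)/((1-\chi)g(u_0))$. The condition $y<1$ is equivalent to $qg(a_0)<g(u_0)$, which holds by strict convexity. Both limits in (8) now equal $1/(1-\chi)$. Since $f-B_0\ge(1-\vartheta)f$ stays bounded away from zero,
$$\frac{J^{\rm fb}}{J^{\rm ol}}\ge\frac{H-B}{f-B_0}\to\frac1{1-\chi}.$$

*(iii)* Use one node with cost $u^p$. In slot $2j$, for $j<M$, it forgets at rate $-\ln(1-\varepsilon)$. In slot $2j-1$ its effectiveness is $c_j^{-1/p}\varepsilon\alpha/a_0$. A rate $c_j^{1/p}x$ in that slot has the same cost and effect as the rate $x$ at node $j$ above, so the same calculation applies.

*(iv)* Take one susceptible node, with $T=1$, $\gamma\equiv1$ and cost $cu^2$. For $0<x<2$, apply the rate $x/(1-xt/2)$ until the node is informed. It is still susceptible at time $t$ with probability $(1-xt/2)^2$. The policy therefore costs $cx^2$ and has reach $x-x^2/4$. By the Cauchy–Schwarz inequality, a schedule of cost $cx^2$ has reach at most $1-e^{-x}$.

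For $x=1.4$, the ratio of reaches is at least $0.91/(1-e^{-1.4})>1.207$. For $c=0.15$, the policy with $x=1.25$ has net reward $0.625$, while $\max_{x\ge0}(1-e^{-x}-0.15x^2)<0.486$. The ratio of net rewards exceeds $1.286$. ∎

## Appendix C. Proof of Theorem IV.1: Convergence of Algorithm 1

Let $\Psi(a)=F(a)-\mu\|a\|^2$. A schedule of cost above 1 has negative net reward. In both problems it therefore suffices to compare with schedules $a^*$ of norm at most $\rho$.

Since $2\mu\eta\le1$, all iterates are non-negative. By (2), $F(a)=\mathbb E[1-Ze^{-\langle h,a\rangle}]$. Hence
$$W_i=Ze^{-\langle h,a^i\rangle}h-2\mu a^i$$
has conditional mean $\nabla\Psi(a^i)$, and $\|W_i\|\le G$. The rescaling step is the projection onto the ball of radius $\rho$, so
$$\|a^{i+1}-a^*\|^2\le\|a^i-a^*\|^2-2\eta\langle W_i,a^*-a^i\rangle+\eta^2G^2.$$
Sum over $i$, take expectations, and use concavity of $\Psi$:
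$$\Psi(a^*)-\mathbb E\Psi(\bar a)\le\frac1n\sum_{i=1}^n\mathbb E\langle W_i,a^*-a^i\rangle\le\frac{\rho^2}{2\eta n}+\frac{\eta G^2}2=\frac{\rho G}{\sqrt n}.$$
Also $\|\bar a\|\le\rho$. Theorem III.2 gives the comparisons with feedback. ∎

## Appendix D. Proof of Theorem V.1: Degree-Based Schedules

Below, $c$ denotes constants that do not depend on $N$, the seeds or the controls.

We first record some properties of (5). Put $\zeta=\sum_kr_ks_k$. By (5) and (6),
$$\frac d{dt}(\xi-\zeta)\ge\beta\Big(\frac{\sum_kkr_ks_k}{\xi}-2\Big)(\xi-\zeta),$$
and $\xi(0)\ge\zeta(0)$. Hence $\xi\ge\zeta$. Also $\dot\xi\ge-2\beta\xi$. So the solution exists on $[0,T]$, the functions $\xi$ and $s_k$ are non-increasing, and
$$e^{-2\int_0^T\beta}\le\xi\le1,\qquad\gamma u_ks_k\le-\dot s_k.\tag{9}$$

### Step 1: A deterministic comparison

**Lemma D.1.** Let $(\xi,s)$ solve (5) with input $u$, and let $\lambda>0$. Put $a_k=u_ks_k/(\lambda+s_k)$. Then $F_\infty(u)\le(1+\lambda)F_\infty(a)$.

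*Proof.* Write $y_k(t)=(1-i_{0k})e^{-\int_0^t\gamma u_k}$. Let $\hat y_k$, $\hat\xi$ and $\hat s_k$ be the corresponding quantities for input $a$.

Fix $\tau$ and put $P=\xi(\tau)^{k/2}$. For $t\le\tau$ we have $s_k(t)\ge Py_k(t)$, so
$$\gamma a_k\ge\frac{\gamma u_kPy_k}{\lambda+Py_k}=-\frac d{dt}\ln(\lambda+Py_k).$$
Integrating over $[0,\tau]$ and using $y_k(0)\le1$ gives
$$\hat y_k(\tau)\le y_k(0)\,\frac{\lambda+s_k(\tau)}{\lambda+Py_k(0)}\le\frac{\lambda+s_k(\tau)}{\lambda+\xi(\tau)^{k/2}}.$$

Let $\omega=(\lambda+\xi)/(1+\lambda)$. Since $k\ge2$, the map $x\mapsto x^{k/2}$ is convex, so $\omega^{k/2}\le(\lambda+\xi^{k/2})/(1+\lambda)$. Therefore, at all times,
$$\hat y_k\,\omega^{k/2}\le\frac{\lambda+s_k}{1+\lambda}.\tag{10}$$
Using $\sum_kr_k=1$, we obtain
$$\dot\omega=-2\beta\Big(\omega-\sum_kr_k\frac{\lambda+s_k}{1+\lambda}\Big)\ge-2\beta\Big(\omega-\sum_kr_k\hat y_k\,\omega^{k/2}\Big).$$
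Thus $\omega$ is a supersolution of the scalar Lipschitz equation for $\hat\xi$, with the same initial value. It follows that $\hat\xi\le\omega$. By (10), $1-\hat s_k\ge(1-s_k)/(1+\lambda)$. Averaging with the weights $p_k$ finishes the proof. ∎

### Step 2: A law of large numbers that is uniform over policies

Fix an observing policy $u$. Let $\sigma_k(t)$ be the susceptible fraction of class $k$. Let $\bar u_k(t)$ be the mean of $u_v(t)$ over the nodes of class $k$ that are susceptible just before $t$. If there are none, take the mean over the whole class. Let $(\xi,s)$ solve (5), path by path, with the random input $\bar u$.

**Lemma D.2.** $\mathbb E\sup_t\max_k|\sigma_k(t)-s_k(t)|\le cN^{-1/2}$.

*Proof.* Let $X$ be the number of unpaired half edges, which is even. All $X_S=\sum_kkN_k\sigma_k$ half edges of susceptible nodes are unpaired. Put
$$\xi_N=\frac X{N\bar k},\qquad\zeta_N=\frac{X_S}{N\bar k}=\sum_kr_k\sigma_k,\qquad\nu_N=\frac{X-X_S}{X-1},\qquad\nu=1-\frac\zeta\xi\ge0.$$
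Pairings occur at rate $\beta(X-X_S)$. Each removes two half edges, and it informs a susceptible node of class $k$ with probability $kN_k\sigma_k/(X-1)$. Hence
$$d\xi_N=-2\beta(\xi_N-\zeta_N)\,dt+dm_0,\qquad d\sigma_k=-(\gamma\bar u_k+\beta k\nu_N)\sigma_k\,dt+dm_k,$$
where the $m_j$ are compensated jump martingales. Under any policy, each has at most $cN$ jumps, of size at most $c/N$. By Doob's inequality, $m^*=\max_j\sup_t|m_j(t)|$ satisfies $\mathbb Em^*\le cN^{-1/2}$.

If $X\ge2$, then $|\nu_N-(1-\zeta_N/\xi_N)|\le2/X$. We also have $N_k\sigma_k\le X$ and $\zeta_N\le\xi_N$. Consequently
$$\sigma_k|\nu_N-\nu|\le\frac2{N_k}+\frac{|\xi_N-\xi|+|\zeta_N-\zeta|}{\xi}.\tag{11}$$
This also holds if $X=0$, since then $\sigma_k=0$.

By (6), the error $e_k=\sigma_k-s_k$ satisfies $e_k(0)=0$ and
$$de_k=-(\gamma\bar u_k+\beta k\nu)e_k\,dt-\beta k\sigma_k(\nu_N-\nu)\,dt+dm_k.$$
The control enters only through a non-negative damping coefficient. Variation of constants therefore produces a monotone weight with values in $[0,1]$. Integrating the last term by parts, path by path, gives
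$$|e_k(t)|\le\int_0^t\beta k\sigma_k|\nu_N-\nu|\,d\tau+2m^*.$$

Let $\Delta=|\xi_N-\xi|+\max_k|e_k|$. Combining this bound with (9), (11) and the equations for $\xi_N$ and $\xi$, we get
$$\Delta(t)\le c\int_0^t\Delta\,d\tau+c\,(m^*+1/N).$$
Gronwall's inequality completes the proof. ∎

It follows that
$$|F(u)-\mathbb EF_\infty(\bar u)|\le cN^{-1/2}.\tag{12}$$
For a degree-based schedule, $\bar u$ is the schedule itself. This proves part (i).

### Step 3: Constructing the schedule

Put $\lambda=\kappa/b$. Define the random variable $\epsilon\in[0,1]$ by $\epsilon^2=\sup_t\max_k|\sigma_k-s_k|$. By Lemma D.2, $\mathbb E\epsilon\le cN^{-1/4}$. Set
$$a_k^\circ=\frac{\bar u_ks_k}{\lambda+s_k},\qquad\tilde a_k=(1-\epsilon)\,\mathbf 1\{s_k\ge\epsilon\}\,a^\circ_k,\qquad a_k(t)=\mathbb E\,\tilde a_k(t).$$
We show that the degree-based schedule $a$ has the required properties.

*Cost.* When $a_k^\circ>0$, we have $\bar u_k/a_k^\circ-1=\lambda/s_k$. So (1) gives $g_k(a^\circ_k)\le bs_kg_k(\bar u_k)$, and this is trivial when $a_k^\circ=0$. On $\{s_k\ge\epsilon\}$ we have $(1-\epsilon)s_k\le s_k-\epsilon^2\le\sigma_k$. Since $g_k$ is convex and vanishes at zero, $g_k(\tilde a_k)\le b\sigma_kg_k(\bar u_k)$.

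Jensen's inequality over the susceptible nodes gives, for almost every $t$,
$$p_k\sigma_kg_k(\bar u_k)\le\frac1N\sum_{v\text{ in class }k}g_k(u_v).$$
A further use of Jensen's inequality yields $C(a)\le\mathbb E\,C(\tilde a)\le bC(u)$. Here and below, each realization of $\tilde a$ is evaluated as a deterministic schedule.

*Reach.* By (9), $\gamma a_k^\circ\le-\dot s_k/\lambda$. Hence
$$\int_0^T\gamma(a_k^\circ-\tilde a_k)\,dt\le\epsilon\int_0^T\gamma a^\circ_k\,dt+\int_{\{s_k<\epsilon\}}\gamma a_k^\circ\,dt\le\frac{2\epsilon}\lambda.$$
Gronwall's inequality applied to (5) gives $F_\infty(\tilde a)\ge F_\infty(a^\circ)-c\epsilon$.

Formula (2), averaged over the matching, and Jensen's inequality give $F(a)\ge\mathbb EF(\tilde a)$. By part (i), $F_\infty(a)\ge\mathbb EF_\infty(\tilde a)-cN^{-1/2}$. Together with (12) and Lemma D.1, these estimates give
$$F(u)\le(1+\lambda)\,\mathbb EF_\infty(a^\circ)+cN^{-1/2}\le(1+\lambda)F_\infty(a)+cN^{-1/4}.\qquad∎$$
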